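# The Optimal Convergence Rate in Distributionally Robust Ranking and Selection: An Additive Law without Additive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust ranking and selection (DRR&S) chooses, among $k$ simulated alternatives, the one with the smallest worst-case mean over an ambiguity set. With $m$ input distributions, leading procedures concentrate their budget on $k+m-1$ of the $km$ scenarios. We study the best worst-case error exponent over all adaptive procedures, written as $\delta^2/(2\sigma^2K)$ for tolerance $\delta$ and noise variance $\sigma^2$. For the probability of incorrect selection, we prove that $k+m-1\le K\le 2(k+m-1)$, and that $K<k+m+0.02$ when $k\ge100m$. For the opportunity cost of a randomized selection, $K=(1-1/k)(k+m-1)$ exactly, for all $k$ and $m$. Concentrated sampling misses these sharp rates: a procedure that neglects even one scenario of each non-best alternative has $K\ge(\sqrt{k-1}+\sqrt m)^2$. We then determine the optimal rate for an arbitrary ambiguity set within a factor of eight. It remains additive, with $m$ replaced by an effective size, which we evaluate for linear metamodels and for $\chi^2$, Kullback–Leibler and Wasserstein balls.

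## 1. Introduction

A simulation study that compares several designs relies on input distributions estimated from data. DRR&S (Fan et al. 2020) guards against errors in these estimates by judging each alternative under the least favorable member of an ambiguity set. With $k$ alternatives and $m$ distributions, a fixed budget must be divided among $km$ scenarios.

The organizing idea of this literature is *additivity*. Static analyses single out all scenarios of the best alternative and one scenario of each other alternative (Gao et al. 2017, Fan et al. 2020, Wan et al. 2024). Li et al. (2025) give the idea a sequential form. They prove that consistency requires $k+m-1$ scenarios to be sampled infinitely often, and that their additive allocation procedures, AA and GAA, sustain no others. They leave open the optimal convergence rate of the probability of incorrect selection (PICS), and the treatment of structured or continuous ambiguity sets.

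Existing guarantees do not settle even the order of this rate. At gap $\delta$, the bound of Li et al. (2025) has an exponent of order $\delta^2/(k+m)^2$. The bound of Li et al. (2026) for max–min trees has a worst-case exponent of order $\delta^2/(km\log(km))$.

Instance-by-instance optimality is too much to ask. Already for $m=1$, no procedure matches the static oracle everywhere (Goldberger 2026), and tracking the oracle ratios can destroy exponential decay (Li and Wan 2026). We therefore take the minimax viewpoint of Komiyama et al. (2022). For $m=1$, Komiyama et al. (2025) attain half the value of an implicit allocation game, and Hassidim et al. (2020) obtain the leading constant for good selection as $k\to\infty$.

We ask two questions. *What is the optimal rate in DRR&S, and does additive sampling attain it* (Question 1)? *What takes the place of $m$ for a general ambiguity set* (Question 2)?

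*The optimal rate is additive, including its constant.* The budget needed for error probability $\alpha\to0$ is $2\sigma^2K\log(1/\alpha)/\delta^2$. For the PICS, we locate $K$ within an additive $1.02$ of $k+m-1$ when $k\ge100m$, and within a factor of two otherwise. For opportunity cost, we find $K$ exactly.

*Additive sampling is not optimal.* AA, GAA, and procedures that converge to additive allocation ratios all have $K\ge k+m-1+2\sqrt{m(k-1)}$. An observation can serve both as evidence that its own alternative is not the best and as evidence that some other alternative is not. Concentration gives up this double use.

*The law extends to every ambiguity set.* For any convex class of response surfaces closed under adding constants, the optimal rate is governed by $k$ plus an effective size. If that size is finite at every scale, then $K/k\to1$. Robustness thus has no first-order cost in large selection problems.

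Section 2 sets up the problem and gives lower bounds. Section 3 presents a procedure, and Section 4 establishes its properties. Section 5 treats general ambiguity sets, and Section 6 concludes. Proofs not given in the text are in the E-Companion.

## 2. Problem Formulation and Preliminaries

Let $\mathcal X$ be a compact metric space. Let $\mathcal F\subseteq C(\mathcal X)$ be a nonempty convex class that is closed under adding constants. The ambiguity set $\mathcal P$ is any nonempty set of Borel probability measures on $\mathcal X$. Write $Ph=\int h\,dP$ and
$$\rho(h)=\sup_{P\in\mathcal P}Ph .$$

An *instance* is $g=(g_1,\dots,g_k)\in\mathcal F^k$, with $k\ge2$. A *scenario* is a pair $s=(i,x)$. We write $g(s)=g_i(x)$ and $\|g\|=\max_s|g(s)|$. Simulating $s$ returns an independent $\mathcal N(g(s),\sigma^2)$ observation.

A best alternative minimizes $\rho(g_i)$. An instance is *$\delta$-separated* if one alternative beats all others by at least $\delta>0$. The *opportunity cost* of a probability vector $w$ on the alternatives is
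$$\mathrm{OC}(w,g)=\sum_iw_i\rho(g_i)-\min_i\rho(g_i).$$

A procedure may depend on $\delta$ and on the budget $N$. It takes at most $N$ observations adaptively and then makes a decision. We use two criteria.

- **Selection.** The output is an alternative. The instance is $\delta$-separated, and an error is an incorrect selection.
- **Opportunity cost.** The output is a probability vector $\hat w$, from which the alternative is drawn. The instance is arbitrary, and an error is the event $\mathrm{OC}(\hat w,g)\ge\delta$.

**Definition 1.** *The budget constant $K\in[0,\infty]$ of a procedure is defined by*
$$\inf_g\ \liminf_{N\to\infty}-\frac1N\log\Pr\nolimits_g\{\text{error}\}=\frac{\delta^2}{2\sigma^2K}.$$
*Its infima over all procedures under the two criteria are $K_{\rm sel}$ and $K_{\rm oc}$.*

In the *$m$-dimensional model*, $\mathcal F$ is a linear space of dimension $m$ and $\mathcal P$ consists of the point masses, so $\rho(h)=\max h$. Here $x$ indexes the input distribution and $\mathcal F$ is a metamodel. The *finite model* is the case $\mathcal X=\{1,\dots,m\}$ and $\mathcal F=\mathbb R^m$, which is the setting of Li et al. (2025) with a common variance. Throughout,
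$$q=k+m-1.$$

**Theorem 1 (Necessary Budget).** *In the $m$-dimensional model, $K_{\rm sel}\ge q$ and $K_{\rm oc}\ge(1-1/k)q$.*

The proof, in Section EC.1, starts from tied alternatives. It lowers one alternative everywhere and raises each of the others at one scenario.

## 3. A Maximum-Variance Procedure and Its Analysis

This section applies to all $\mathcal F$ and $\mathcal P$. It reduces the search for a good procedure to an inequality about random instances.

### 3.1. The Procedure

The procedure keeps a distribution over candidate instances and simulates where the candidates disagree most. Using a no-regret learner to drive exploration follows Degenne et al. (2019). The update is the projected gradient method of Zinkevich (2003), and the term in $\lambda$ below resembles the optimistic term of Zhang (2022).

Fix candidates $g^1,g^2,\dots$, each *labeled* with one of its best alternatives. There are two versions.

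- **Selection.** The candidates labeled $i$ form a dense subset of the $\delta$-separated instances with best alternative $i$, and the first two labels differ. Set $\lambda=0$.
- **Opportunity cost.** The candidates are dense in $\mathcal F^k$, and $\lambda>0$ is a parameter.

Let $M_r=\max_{h\le J_r}\|g^h\|$, where $2\le J_r\uparrow\infty$ so slowly that $J_r(1+M_r)^4=o(\sqrt r)$. Let $\Pi_r$ be the set of distributions on the first $J_r$ candidates. In the selection version, restrict $\Pi_r$ to distributions that give each label mass at most $1/2$. Vectors are padded with zeros, so $\Pi_r\subseteq\Pi_{r+1}$.

**Procedure 1: Maximum-Variance Allocation (MVA).** Choose $\pi_1\in\Pi_1$. In round $r=1,2,\dots$:

1. Choose a scenario $s_r$ that maximizes the variance of $g^h(s)$ under $h\sim\pi_r$, breaking ties measurably.
2. Take $r$ observations of $s_r$. Let $Y_r$ be their mean, clipped to $[-M_r,M_r]$.
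3. Let $w^r$ be the distribution of the label under $\pi_r$. For $h\le J_r$, set
$$\ell_r(h)=(Y_r-g^h(s_r))^2-\lambda\,\mathrm{OC}(w^r,g^h).$$
4. Let $\pi_{r+1}$ be the Euclidean projection of $\pi_r-\ell_r/\sqrt r$ onto $\Pi_{r+1}$.

Let $R$ be the number of rounds that fit in the budget, and let $r_0=\lceil\sqrt R\rceil$. Write $\operatorname{avg}$ for the average over rounds $r_0,\dots,R$ with weights proportional to $r$. The *score* of candidate $h\le J_{r_0}$ is $S(h)=\operatorname{avg}\ell_r(h)$. The selection version returns the label of a lowest-scoring candidate. The opportunity-cost version returns $\hat w=\operatorname{avg}w^r$.

The sampling rule uses neither $N$ nor $\sigma$.

### 3.2. Bounding the Scores

The following two lemmas are proved in Section EC.2.

**Lemma 1 (Pathwise Score Bound).** *There is a deterministic $\epsilon_N\to0$ such that, on every sample path and for every $u\in\Pi_{r_0}$,*
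$$\sum_hu(h)S(h)\ge\operatorname{avg}\langle\pi_r,\ell_r\rangle-\epsilon_N .$$

**Lemma 2 (Tail Probabilities).** *Let $g$ be the true instance, $h$ a fixed candidate, and $t>\|g^h-g\|^2$. Then*
$$\Pr\nolimits_g\{\operatorname{avg}(Y_r-g^h(s_r))^2\ge t\}\le\exp\Big(-\frac{N(\sqrt t-\|g^h-g\|)^2}{2\sigma^2}+o(N)\Big).$$

Lemma 2 also holds when the variances are unknown, unequal, and at most $\sigma^2$. All our upper bounds on $K$ therefore cover that case.

A *random instance* $G$ takes finitely many values in $\mathcal F^k$ and carries a label $I$, which is one of its best alternatives. Put
$$w_i=\Pr\{I=i\},\qquad V(G)=\max_s\operatorname{Var}G(s).$$
Let $v_\delta$ be the infimum of $V(G)$ over $\delta$-separated random instances with $\max_iw_i\le1/2$.

**Proposition 1 (Exponential Decay of PICS).** *At every $\delta$-separated instance, the selection version of MVA has exponent at least $v_\delta/(2\sigma^2)$. Hence $K_{\rm sel}\le\delta^2/v_\delta$.*

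*Proof.* Assume $v_\delta>0$. A mean squared distance is at least the variance, so $\langle\pi_r,\ell_r\rangle\ge v_\delta$ whatever the value of $Y_r$.

Fix a correctly labeled candidate $h$ within $\eta$ of the true instance. If the selection is wrong, the lowest-scoring candidate $h'$ has a different label. The uniform distribution on $\{h,h'\}$ then belongs to $\Pi_{r_0}$ for large $N$, and Lemma 1 gives
$$S(h)\ge\tfrac12\big(S(h)+S(h')\big)\ge v_\delta-\epsilon_N .$$
Apply Lemma 2 and let $\eta\downarrow0$. ∎

## 4. Properties of the Maximum-Variance Procedure

We now work in the $m$-dimensional model. Proofs are in Section EC.3.

### 4.1. An Additive Variance Inequality

The next lemma is where $k$ and $m$ add. For a random instance, put
$$A_j=w_j(1-w_j),\qquad B_j=1+(m-1)w_j .$$
Note that $\sum_jB_j=q$.

**Lemma 3 (Variance Inequality).** *Every random instance satisfies*
$$\mathrm E\,\mathrm{OC}(w,G)\le\sqrt{V(G)}\sum_j\sqrt{A_jB_j}\le\Big(q\,V(G)\sum_jA_j\Big)^{1/2}.$$

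Bounding the inner maximum and the outer minimum separately would give roughly $\sqrt m+\sqrt k$ in place of $\sqrt q$. The gain arises because an alternative is low when it is best and high when it is not. These events are disjoint, so they must share the same variance.

**Lemma 4 (Many Alternatives).** *Let $k\ge100m$. Every $\delta$-separated random instance with $\max_iw_i\le0.55$ satisfies*
$$V(G)\ge v_0:=\frac{(k-1)\delta^2}{kq}.$$

### 4.2. The Optimal Convergence Rate

**Theorem 2 (Additive Law).** *In the $m$-dimensional model, for all $k\ge2$ and $m\ge1$,*
$$K_{\rm oc}=\Big(1-\frac1k\Big)(k+m-1)\qquad\text{and}\qquad k+m-1\le K_{\rm sel}\le2(k+m-1).$$
*If $k\ge100m$, then*
$$k+m-1\le K_{\rm sel}\le\frac{k}{k-1}(k+m-1)<k+m+0.02 .$$
*MVA achieves each upper bound.*

The number of input distributions enters only through the dimension $m$, and it may be infinite.

The selection criterion places no requirement on instances with a gap below $\delta$. Requiring consistency there does not change the sharp bound.

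**Proposition 2 (Consistency).** *Let $k\ge100m$ and $\epsilon\in(0,1)$. There is a procedure with $K\le kq/((1-\epsilon)(k-1))$ whose PICS tends to zero at every instance with a unique best alternative.*

### 4.3. The Cost of Sequential Additivity

Consider the finite model with $m\ge2$, and let $n_{ij}(N)$ be the number of observations of scenario $(i,j)$. Call a procedure *sparse* if, at every instance with a unique best alternative, each non-best alternative $i$ satisfies
$$\min_j n_{ij}(N)/N\to0\quad\text{in probability}.$$
AA and GAA are sparse by the additivity theorems of Li et al. (2025). So is any procedure whose limiting allocation ratios are supported on the $k+m-1$ critical scenarios.

**Theorem 3 (Suboptimality of Additive Sampling).** *Under either criterion, and with any final decision rule, a sparse procedure has*
$$K\ge\big(\sqrt{k-1}+\sqrt m\big)^2=q+2\sqrt{m(k-1)}.$$

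Sparse procedures are thus strictly suboptimal for opportunity cost at all $k,m\ge2$, and for selection whenever $k\ge100m$. For example, with $k=11$ and $m=10$, we have $K_{\rm oc}<18.2$, while a sparse procedure needs at least $40$. With $k=1000$ and $m=10$, we have $K_{\rm sel}<1011$, while a sparse procedure needs more than $1208$.

The reason is that a neglected scenario could have any mean. A sparse procedure therefore cannot rule out a rival on the ground that the remaining alternatives are not $\delta$ worse than it. It must rely on comparisons with the apparent best alone.

## 5. Generalization

### 5.1. Arbitrary Ambiguity Sets

We return to general $\mathcal F$ and $\mathcal P$. The role of $m$ is taken by a measure of how well an increase in one alternative's worst-case mean can be hidden. For $a>0$, let
$$c(a)=\inf\ \max_x\mathrm E\big(H(x)-f(x)\big)^2 .$$
The infimum is over $f\in\mathcal F$ and finitely valued random $H\in\mathcal F$ that always satisfy $\rho(H)\ge\rho(f)+a$. The *effective size* at scale $a$ is
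$$m(a)=a^2/c(a)\in[1,\infty].$$
It does not depend on $k$.

**Theorem 4 (General Additive Law).** *Let*
$$\Phi=\inf_{0<t<1}\Big\{\frac{m(t\delta)}{t^2}+\frac{k-1}{(1-t)^2}\Big\}.$$
*Then $\Phi/4\le K_{\rm sel}\le2\Phi$. If $m(a)<\infty$ for all $a>0$, then $K_{\rm sel}/k\to1$ as $k\to\infty$. MVA achieves the upper bounds.*

### 5.2. Effective Sizes of Common Ambiguity Sets

In parts (b)–(d) below, $x$ is the realized simulation input, which the experimenter generates and observes. The radius $r$ is positive.

**Proposition 3 (Effective Sizes).**

*(a) In the $m$-dimensional model, $m(a)=m$.*

*(b) Suppose each replication uses $T$ inputs, so that $\mathcal X=[0,1]^T$, and let $\mathcal F=C(\mathcal X)$. If $P_0$ is atomless and $\mathcal P=\{P^{\otimes T}:\chi^2(P\|P_0)\le r\}$, then $m(a)=(1+r)^T$.*

*(c) If $\mathcal X=[0,1]$, $\mathcal F=C(\mathcal X)$, $P_0$ is atomless and $\mathcal P=\{P:\mathrm{KL}(P\|P_0)\le r\}$, then $m(a)=\infty$.*

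*(d) Let $\mathcal X=[0,1]^d$ with the sup metric, let $\mathcal F$ be the $L$-Lipschitz functions, and let $\mathcal P=\{P:W_1(P,P_0)\le r\}$. Then*
$$m(a)\le24\max\{1,24Lr/a\}^d .$$
*If $P_0$ is the point mass at the origin and $r\le1$, then also $m(a)\ge\lfloor Lr/(2a)\rfloor^d$.*

A $\chi^2$ ball therefore has $K_{\rm sel}\asymp k+(1+r)^T$, with no smoothness assumption beyond continuity. A Kullback–Leibler ball with unrestricted responses admits no positive uniform exponent. For a Wasserstein ball around an empirical distribution, the bound does not grow with the number of data points. Proofs are in Section EC.4.

## 6. Conclusion

The minimax rate of DRR&S is additive in the number of alternatives and the effective size of the ambiguity set. In the finite model, the sharp rates proved here cannot be reached by concentrating on $k+m-1$ scenarios.

Three limitations remain. For $k<100m$, the selection constant is determined only within a factor of two. The results let $N\to\infty$ at a fixed instance and take $\delta$ as an input. Finally, MVA enumerates candidate instances, so it establishes what is attainable but is not a practical implementation.

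---

# E-Companion

## EC.1. Technical Supplement to Section 2

### EC.1.1. Preliminaries

We use a mixture form of the standard change of measure (see, e.g., Kaufmann et al. 2016).

**Lemma EC.1.** *Let $f$ be an instance, $G$ a random instance, and $d(s)=\mathrm E(G(s)-f(s))^2$. Let $s_t$ be the scenario of the $t$th observation. Suppose that for infinitely many $N$ there is an event $E_N$ such that:*

1. *$\Pr_f\{E_N\}\ge p$, for a fixed $p>0$;*
2. *$\sum_td(s_t)\le Nv+o(N)$ on $E_N$, with a deterministic $o(N)$ term;*
3. *on $E_N$, the output is an error for every value of $G$.*

*Then the exponent at some value of $G$ is at most $v/(2\sigma^2)$.*

*Proof.* Let $\Lambda_g$ be the likelihood ratio of $g$ to $f$, and let $y_t$ be the observations. Averaging over $G$ gives
$$\sum_g\Pr\{G=g\}\log\Lambda_g=\frac1{\sigma^2}\sum_t(\mathrm EG-f)(s_t)\,(y_t-f(s_t))-\frac1{2\sigma^2}\sum_td(s_t).$$
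Under $f$, the first term is a martingale with variance $O(N)$. It therefore exceeds $-N^{2/3}$ with probability tending to one. By Jensen's inequality, for infinitely many $N$,
$$\sum_g\Pr\{G=g\}\Pr\nolimits_g\{E_N\}\ge\frac p2\exp\Big(-\frac{Nv}{2\sigma^2}-o(N)\Big).$$
Since $G$ has finitely many values, one of them satisfies this bound infinitely often. ∎

In the $m$-dimensional model, the theorem of Kiefer and Wolfowitz (1960) provides a finitely supported probability measure $Q$ with
$$h(x)^2\le m\,Qh^2\qquad\text{for all }h\in\mathcal F,\ x\in\mathcal X.\tag{1}$$
Let $\phi=(\phi_1,\dots,\phi_m)$ be an orthonormal basis of $\mathcal F$ in $L^2(Q)$. By (1), $|\phi(x)|^2\le m$. Since $Q|\phi|^2=m$, equality holds on the support of $Q$. Draw $Z\sim Q$ and set $\kappa(x)=\langle\phi(Z),\phi(x)\rangle/m$. Then
$$\max_x\kappa(x)=1,\qquad\mathrm E\kappa(x)^2=|\phi(x)|^2/m^2\le1/m.\tag{2}$$

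### EC.1.2. Proof of Theorem 1

Take $f=0$, $\alpha=m/q$ and $\beta=(k-1)/q$, so that $\alpha+\beta=1$.

*Selection.* Under $f$, some alternative $b$ is selected with probability at least $1/k$ for infinitely many $N$. Draw $I$ uniformly from the other alternatives, independently of $\kappa$. Set $G_I=-\beta\delta$ and $G_j=\alpha\delta\kappa$ for $j\ne I$. Then $G$ is $\delta$-separated, $b$ is never best, and
$$\mathrm EG(s)^2\le\delta^2\Big(\frac{\beta^2}{k-1}+\frac{\alpha^2}m\Big)=\frac{\delta^2}q .$$
Lemma EC.1 gives $K\ge q$.

*Opportunity cost.* Fix a small $\eta>0$. By compactness, there is a probability vector $u$ such that $E_N=\{\|\hat w-u\|_\infty\le\eta\}$ has probability bounded away from zero under $f$ along a subsequence. Put
$$t_i=(1-u_i-\eta)_+,\qquad\tau=\sum_it_i^2\ge\frac{(k-1-k\eta)^2}k .$$
Independently of $\kappa$, draw $I=i$ with probability $t_i^2/\tau$. Set $G_I=-\beta\delta/t_I$ and $G_j=\alpha\delta\kappa/t_I$ for $j\ne I$. On $E_N$, we have $\mathrm{OC}(\hat w,G)=(1-\hat w_I)\delta/t_I\ge\delta$. Moreover,
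$$\mathrm EG(s)^2\le\frac{\delta^2}\tau\Big(\beta^2+\frac{(k-1)\alpha^2}m\Big)=\frac{(k-1)\delta^2}{q\tau}.$$
Apply Lemma EC.1 and let $\eta\downarrow0$. ∎

## EC.2. Technical Supplement to Section 3

The total weight in the average is $W=\sum_{r=r_0}^Rr=N-O(\sqrt N)$, and $R=O(\sqrt N)$.

### EC.2.1. Proof of Lemma 1

Let $d_r=\|\pi_r-u\|_2^2\le2$. For $r\ge r_0$ we have $u\in\Pi_{r+1}$, so the projection does not increase the distance to $u$. Hence
$$r\langle\pi_r-u,\ell_r\rangle\le\frac{r^{3/2}}2(d_r-d_{r+1})+\frac{\sqrt r}2\|\ell_r\|_2^2 .$$
Summation by parts bounds the sum of the first terms by $R^{3/2}$. Because $|\ell_r(h)|\le4M_r^2+2\lambda M_r$, we have $\|\ell_r\|_2^2=o(\sqrt r)$ uniformly over sample paths. The total is $o(R^2)=o(W)$. ∎

### EC.2.2. Proof of Lemma 2

Let $\bar Y_r$ be the unclipped mean, and let $Z_r=\sqrt r(\bar Y_r-g(s_r))/\sigma$. Given the past, $Z_r$ is a centered normal variable with variance at most one. Thus, for $0<\theta<1$,
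$$\mathrm E\exp\Big(\frac\theta2\sum_{r=r_0}^RZ_r^2\Big)\le(1-\theta)^{-R/2}=e^{o(N)}.$$
Once $h\le J_{r_0}$, clipping can only reduce the distance to $g^h(s_r)$. By Minkowski's inequality, the event in the lemma then implies
$$\sigma^2\sum_{r=r_0}^RZ_r^2\ge W\big(\sqrt t-\|g^h-g\|\big)^2 .$$
Apply Markov's inequality and let $\theta\uparrow1$. ∎

## EC.3. Technical Supplement to Section 4

### EC.3.1. Proof of Lemma 3

Write $V=V(G)$ and $f=\mathrm EG$. Fix $j$ with $0<w_j<1$. Let $X_j$ be a maximizer of $G_j$, chosen as a function of $G_j$, and let $p$ be its conditional law given $I\ne j$. With $h=G_j-f_j$, put
$$u=\mathrm E[ph^2\mid I\ne j],\qquad u'=\mathrm E[ph^2\mid I=j].$$
Then $(1-w_j)u+w_ju'=\mathrm E\,ph^2\le V$.

We use the decoupling step from the linear-bandit analysis of Russo and Van Roy (2016). Let $\psi$ be an orthonormal basis of the image of $\mathcal F$ in $L^2(p)$. On the support of $p$ we have $h(x)^2\le|\psi(x)|^2\,ph^2$, and $p|\psi|^2\le m$. Cauchy–Schwarz gives
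$$\mathrm E[\rho(G_j)\mid I\ne j]=pf_j+\mathrm E[h(X_j)\mid I\ne j]\le pf_j+\sqrt{mu}.$$
The same measure $p$ gives a lower bound on the complementary event:
$$\mathrm E[\rho(G_j)\mid I=j]\ge\mathrm E[pG_j\mid I=j]\ge pf_j-\sqrt{u'}.$$
Therefore
$$
\begin{aligned}
w_j\mathrm E\rho(G_j)-\mathrm E[\rho(G_j)\mathbf 1_{I=j}]
&=A_j\big(\mathrm E[\rho(G_j)\mid I\ne j]-\mathrm E[\rho(G_j)\mid I=j]\big)\\
&\le A_j\big(\sqrt{mu}+\sqrt{u'}\big)\\
&\le A_j\sqrt V\Big(\frac m{1-w_j}+\frac1{w_j}\Big)^{1/2}=\sqrt{VA_jB_j}.
\end{aligned}
$$
The left side vanishes if $w_j\in\{0,1\}$. Its sum over $j$ is $\mathrm E\,\mathrm{OC}(w,G)$, which proves the first inequality. The second is Cauchy–Schwarz. ∎

If $G$ is $\delta$-separated, then $\mathrm{OC}(w,G)\ge\delta(1-w_I)$. Lemma 3 thus yields
$$\delta\sum_jA_j\le\sqrt V\sum_j\sqrt{A_jB_j}\le\Big(qV\sum_jA_j\Big)^{1/2}.\tag{3}$$

### EC.3.2. Proof of Lemma 4

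We first record two deviation bounds. Let $f$ be any instance with $\mathrm E(G(s)-f(s))^2\le v$ for all $s$. Put
$$z_j=\rho(f_j),\qquad U_j=(\rho(G_j)-z_j)_+,\qquad D_j=(z_j-\rho(G_j))_+ .$$
Then
$$\mathrm ED_j^2\le v,\qquad\mathrm EU_j^2\le mv.\tag{4}$$
For the first bound, choose $P\in\mathcal P$ with $Pf_j\ge z_j-\eta$. Then $D_j\le|P(G_j-f_j)|+\eta$, and we apply Jensen's inequality and let $\eta\downarrow0$. This bound holds for all $\mathcal F$ and $\mathcal P$. The second bound follows from (1).

Now let $f=\mathrm EG$, $V=V(G)$ and $C=kq/(k-1)\ge k$. We must show that $\delta^2\le CV$.

*Case 1: $\max_jw_j\le1/3$.* Expanding both sides verifies that
$$A_j-\frac{B_j}C=\Big(w_j-\frac1k\Big)\Big(1-\frac mq-w_j\Big).$$
The last factor is at least $0.65$, whereas
$$\sqrt{A_j}+\sqrt{B_j/C}\le\sqrt2/3+\sqrt{m/k}<0.58 .$$
Hence $|\sqrt{A_j}-\sqrt{B_j/C}|\ge|w_j-1/k|$. Since $\sum_jB_j/C=1-1/k$,
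$$2\sum_j\sqrt{A_jB_j/C}\le\sum_jA_j+1-\frac1k-\sum_j\Big(w_j-\frac1k\Big)^2=2\sum_jA_j .$$
The first inequality in (3) now gives $\delta^2\le CV$.

*Case 2: $1/3<w_b\le0.55$ for some $b$.* On $\{I=b\}$, each $j\ne b$ satisfies $\delta\le z_j-z_b+U_j+D_b$. Taking conditional expectations and using (4),
$$z_j-z_b\ge\delta-2\sqrt{3mV}\qquad(j\ne b).$$
On $\{I\ne b\}$, we have $\delta\le z_b-z_I+U_b+D_I$. This event has probability at least $0.45$, and $\mathrm ED_I^2\le\sum_j\mathrm ED_j^2\le kV$. Taking conditional expectations again and using $m\le k/100$,
$$2\delta\le2\sqrt{3mV}+\frac{\sqrt{mV}+\sqrt{kV}}{\sqrt{0.45}}\le(0.347+1.640)\sqrt{kV}.$$
Thus $\delta^2\le kV\le CV$. ∎

### EC.3.3. Proof of Theorem 2

The lower bounds are Theorem 1.

If $\max_iw_i\le1/2$, then $\sum_jA_j\ge1/2$, so (3) gives $v_\delta\ge\delta^2/(2q)$. If $k\ge100m$, Lemma 4 gives $v_\delta\ge v_0$. Proposition 1 yields both upper bounds on $K_{\rm sel}$. The last inequality in the theorem holds because $kq/(k-1)=k+m+m/(k-1)$.

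For opportunity cost, let $C_0=(1-1/k)q$ and $\lambda=2\delta/C_0$. Let $V_r$ be the largest variance under $\pi_r$. Since $\sum_jA_j\le1-1/k$, Lemma 3 gives
$$\langle\pi_r,\ell_r\rangle\ge V_r-\lambda\sqrt{C_0V_r}\ge-\delta^2/C_0 .$$
Fix a candidate $h$ within $\eta$ of the true instance. An error implies $\mathrm{OC}(\hat w,g^h)\ge\delta-2\eta$. Apply Lemma 1 to the point mass at $h$, and use the linearity of $\mathrm{OC}$ in $w$:
$$\operatorname{avg}(Y_r-g^h(s_r))^2\ge\lambda(\delta-2\eta)-\frac{\delta^2}{C_0}-\epsilon_N=\frac{\delta^2}{C_0}-2\lambda\eta-\epsilon_N .$$
Lemma 2, with $\eta\downarrow0$, gives $K_{\rm oc}\le C_0$. ∎

### EC.3.4. Proof of Proposition 2

Call the candidates of the selection version *ordinary*. We modify that version in four ways.

1. For each $i$, interleave *auxiliary* candidates labeled $i$, dense among the instances with unique best alternative $i$. The cap of $1/2$ applies to the combined mass of each label.
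2. Let $L_h=1$ for ordinary candidates and $L_h=320m$ for auxiliary ones. An auxiliary candidate has loss $v_0+L_h(Y_r-g^h(s_r))^2$.
3. Let $f$ be the mean of the candidates under weights proportional to $\pi_r(h)L_h$. Choose $s_r$ to maximize $\Psi(s)=\sum_h\pi_r(h)L_h(g^h(s)-f(s))^2$.
4. In each round, also observe every alternative once at each support point of $Q$. At the end, return the label of the lowest-scoring ordinary candidate if its score is below $(1-\epsilon)v_0$. Otherwise, return the best alternative of the least-squares fit to these extra observations.

The extra observations number $O(\sqrt N)$, and Lemmas 1 and 2 remain valid.

We claim that $\langle\pi_r,\ell_r\rangle\ge v_0$. Let $\theta$ be the auxiliary mass. Since $\langle\pi_r,\ell_r\rangle\ge\theta v_0+\max\Psi$, it suffices to rule out $\max\Psi<(1-\theta)v_0$.

Suppose this inequality holds. Then $\theta<1$. Let $G$ be drawn from $\pi_r$ conditioned on the ordinary candidates, so that $\max_s\mathrm E(G(s)-f(s))^2<v_0$. By Lemma 4, some label $i$ has conditional probability above $0.55$. The cap then forces auxiliary candidates with other labels to have mass at least $0.05$.

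By (1), $\|g^h-f\|^2\le m\sum_jQ(g^h_j-f_j)^2$. Hence one of those auxiliary candidates, with label $b\ne i$, satisfies
$$\|g^h-f\|^2\le\frac{20\,kmv_0}{320m}\le\frac{\delta^2}{16}.$$
It follows that $z_b\le z_i+\delta/2$, so $U_b+D_i\ge\delta/2$ on $\{I=i\}$. By (4),
$$\delta/2\le\sqrt{2v_0}\,(\sqrt m+1)\le\delta\sqrt{8m/k}<\delta/2 .$$
This contradiction proves the claim.

At a $\delta$-separated instance, fix a nearby ordinary candidate with the correct label. On an error, its score is at least $\min\{v_0-\epsilon_N,(1-\epsilon)v_0\}$, as in Proposition 1. Lemma 2 gives the stated bound on $K$.

Now let the true instance have any unique best alternative $i$. By Lemma 2, a sufficiently close auxiliary candidate labeled $i$ has score at most $(1+\epsilon/2)v_0$ with probability tending to one. On that event and for large $N$, Lemma 1 gives every candidate with another label a score of at least $(1-\epsilon)v_0$. The output is then either $i$ or the least-squares choice, which is $i$ with probability tending to one. ∎

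### EC.3.5. Proof of Theorem 3

Identify a selected alternative with a unit vector $\hat w$. Fix $0<\eta<\min\{1,\delta\}$. Let $f_{1j}=0$ and $f_{ij}=\eta$ for $i\ge2$.

By sparsity and the pigeonhole principle, there are indices $j_2,\dots,j_k$ and events $E_N$ with the following properties along a subsequence. The probability $\Pr_f\{E_N\}$ is bounded away from zero. On $E_N$, each *neglected* scenario $(i,j_i)$ receives at most a deterministic $o(N)$ observations. Finally, either $\hat w_1<1-\eta$ on every $E_N$, or $\hat w_1\ge1-\eta$ on every $E_N$.

In the first case, raise the mean of every neglected scenario to $\delta/\eta$. The resulting instance is $\delta$-separated with best alternative 1, and $E_N$ is an error under either criterion. Lemma EC.1 applies with $v=0$.

In the second case, put
$$\Delta=\frac\delta{1-\eta},\qquad\zeta=\sqrt m+\sqrt{k-1}.$$
Draw $I$ uniformly from $\{2,\dots,k\}$ and $J$ uniformly from $\{1,\dots,m\}$. Obtain $G$ from $f$ by three changes:

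- set $G_{1J}=\Delta\sqrt m/\zeta$;
- set all means of alternative $I$ to $-\Delta\sqrt{k-1}/\zeta$;
- set $G_{ij_i}=\Delta$ for $i\notin\{1,I\}$.

Alternative $I$ is then best with gap $\Delta$, so $E_N$ is an error under either criterion. Every scenario that is not neglected satisfies
$$\mathrm E(G(s)-f(s))^2\le(\Delta/\zeta+\eta)^2,$$
and the neglected scenarios contribute $o(N)$ to the sum in Lemma EC.1.

In both cases the worst-case exponent is at most $(\Delta/\zeta+\eta)^2/(2\sigma^2)$. Letting $\eta\downarrow0$ gives $K\ge\zeta^2$. ∎

## EC.4. Technical Supplement to Section 5

### EC.4.1. Proof of Theorem 4

*Upper bound.* Let $G$ be $\delta$-separated with $\max_iw_i\le1/2$. Put $V=V(G)$, which is positive because $G$ takes at least two values. By convexity, $f=\mathrm EG$ is an instance. Define $z_j$, $U_j$ and $D_j$ as in Section EC.3.2.

If $\{U_j\ge a\}$ has positive probability, then $G_j$ conditioned on this event is admissible in the definition of $c(a)$. Together with the first bound in (4), this gives
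$$\Pr\{U_j\ge a\}\le\frac{Vm(a)}{a^2},\qquad\Pr\{D_j\ge a\}\le\frac V{a^2}.\tag{5}$$

Let $b$ minimize $z_j$, and suppose that $z_j-z_b\ge\gamma\ge0$ for all $j\ne b$. Fix $a\in(0,\delta)$. On $\{I\ne b\}$, either $U_b\ge a$ or $D_I\ge\delta+\gamma-a$. Hence
$$\frac12\le1-w_b\le V\Big[\frac{m(a)}{a^2}+\frac{k-1}{(\delta+\gamma-a)^2}\Big].\tag{6}$$
Taking $\gamma=0$ and optimizing over $a$ gives $v_\delta\ge\delta^2/(2\Phi)$. Proposition 1 then gives $K_{\rm sel}\le2\Phi$.

*Lower bound.* Fix $a\in(0,\delta)$, and let $(f,H)$ nearly attain $c(a)$. Under the instance $(f,\dots,f)$, some alternative $b$ is selected with probability at least $1/k$ infinitely often. Draw $I\ne b$ uniformly and independently of $H$. Set $G_I=f-(\delta-a)$ and $G_j=H$ for $j\ne I$. This instance is $\delta$-separated, so Lemma EC.1 gives
$$\frac{\delta^2}{K_{\rm sel}}\le c(a)+\frac{(\delta-a)^2}{k-1}.\tag{7}$$
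The same construction with $H=f$ and $a=0$ gives $K_{\rm sel}\ge k-1$.

Let $0<\Phi'<\Phi$. If $\Phi'\le2(k-1)$, then $K_{\rm sel}\ge\Phi'/4$ already. Otherwise, choose $t\in(0,1)$ with $(k-1)/(1-t)^2=\Phi'/2$. The definition of $\Phi$ forces $m(t\delta)/t^2\ge\Phi'/2$. At $a=t\delta$, each term on the right of (7) is therefore at most $2\delta^2/\Phi'$. Thus $K_{\rm sel}\ge\Phi'/4$, and we let $\Phi'\uparrow\Phi$.

*Large $k$.* Fix $\theta<1$, and choose $a\in(0,\delta/10]$ with $\theta\delta^2/(\delta-a)^2<1$. Suppose that, for arbitrarily large $k$, some $G$ as in the upper bound has $V\le\theta\delta^2/k$.

By (6) with $\gamma=0$, $w_b$ stays bounded away from zero. By (5), for each $j\ne b$, the event $\{U_j\ge a\}\cup\{D_b\ge a\}$ has probability $O(1/k)$, uniformly in $j$. For large $k$, some outcome with $I=b$ therefore lies outside this event, which shows that $z_j-z_b\ge\delta-2a$.

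Using (6) again with $\gamma=\delta-2a$ gives
$$\frac12\le o(1)+\frac{\delta^2}{(2\delta-3a)^2}\le o(1)+0.35,$$
a contradiction. Hence $\liminf_kkv_\delta\ge\delta^2$. Proposition 1 and the bound $K_{\rm sel}\ge k-1$ complete the proof. ∎

### EC.4.2. Proof of Proposition 3

All upper bounds use one observation. Suppose a probability measure $Q$ satisfies $Q(h-f)^2\ge a^2/M$ for all $f,h\in\mathcal F$ with $\sup_{P\in\mathcal P}P(h-f)\ge a$. Since $\rho(h)-\rho(f)\le\sup_PP(h-f)$, averaging over $x\sim Q$ in the definition of $c(a)$ gives $m(a)\le M$. All lower bounds use $f=0$.

*(a)* The upper bound follows from (1). The lower bound follows from (2) with $H=a\kappa$.

*(b)* Take $Q=P_0^{\otimes T}$. Each member of $\mathcal P$ has a density with respect to $Q$ whose second moment is at most $(1+r)^T$. Cauchy–Schwarz gives the upper bound.

For the lower bound, split $[0,1]$ into $n$ intervals of equal $P_0$-mass. Choose continuous functions $u_l:[0,1]\to[0,1]$ that vanish outside the interior of the $l$th interval and satisfy $P_0u_l\ge(1-\eta)/n$. Let $\mathcal S$ be a uniformly random set of $\nu=\lceil n/(1+r)\rceil$ indices, and set
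$$H(x)=\sum_{l_1,\dots,l_T\in\mathcal S\text{ distinct}}\ \prod_{t=1}^Tu_{l_t}(x_t).$$
Conditioning $P_0$ on the intervals in $\mathcal S$ gives a distribution with $\chi^2$ divergence $n/\nu-1\le r$. For large $n$, therefore,
$$\rho(H)\ge(1-\eta)^T(1-T/\nu)^T .$$
At any $x$, at most one tuple of indices gives a nonzero product, so $\mathrm EH(x)^2\le(\nu/n)^T$. Rescale $H$ so that $\rho(H)\ge a$, and let $n\to\infty$ and $\eta\downarrow0$.

*(c)* Use the same functions with $\eta=1/2$, and put $t=r/\log n$ for large $n$. Let $P_l$ be $P_0$ conditioned on the $l$th interval. By convexity of the divergence, $(1-t)P_0+tP_l\in\mathcal P$, so $\rho(u_l)\ge t/2$. With $l$ uniform, $H=2au_l/t$ is admissible, and
$$\mathrm EH(x)^2\le\frac{4a^2}{t^2n}\to0 .$$

*(d)* Let $u=h-f$, which is $2L$-Lipschitz, and suppose that $\sup_PPu\ge a$. The Wasserstein ball is weakly compact. There is thus a coupling $(Z,X)$ with $Z\sim P_0$, $\mathrm E|X-Z|\le r$ and $\mathrm Eu(X)\ge a$.

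Let $Q_{n,z}$ be the uniform distribution on the box $\{x\in\mathcal X:|x-z|\le2^nr\}$. Define
$$Q_z=\sum_{n\ge0}2^{-n-1}Q_{n,z},\qquad Q=\int Q_z\,P_0(dz).$$
Let $\nu$ be the least integer $n\ge0$ with $|X-Z|\le2^nr$. Then $2^\nu\le1+2|X-Z|/r$, so $\mathrm E2^\nu\le3$.

Put $t=\min\{1,a/(24Lr)\}$, and shrink the box of $Q_{\nu,Z}$ toward $X$ by the factor $t$. The smaller box lies inside the original, has relative volume $t^d$, and lies within $2^{\nu+1}tr$ of $X$. Averaging $u$ over it gives
$$u(X)\le\big(t^{-d}\,2^{\nu+1}Q_Zu^2\big)^{1/2}+4Ltr\,2^\nu .$$
Taking expectations and applying Cauchy–Schwarz yields $a\le(6t^{-d}Qu^2)^{1/2}+a/2$. Hence $Qu^2\ge a^2t^d/24$, which is the upper bound.

For the lower bound, assume that $n=\lfloor Lr/(2a)\rfloor^d\ge1$. Place $n$ tent functions of height $a$ and slope $L$ on cubes with disjoint interiors in $[0,r]^d$. The point mass at each peak belongs to $\mathcal P$. A uniformly chosen tent $H$ thus has $\rho(H)\ge a$ and $\mathrm EH(x)^2\le a^2/n$. ∎
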